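\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\CQ}{\mathrm{CQ}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\begin{document}

\title{\textbf{R\'enyi quantum discord of order below one:\\ distance to classical-quantum states and error exponents}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The quantum discord vanishes exactly on the classical-quantum states, and it can be written in terms of a conditional mutual information. Seshadreesan, Berta, and Wilde used the second fact to define a R\'enyi quantum discord $D^\alpha$. Here we ask whether $D^\alpha$ measures how far a state is from being classical-quantum. For finite-dimensional systems and $0<\alpha<1$, we prove that $D^\alpha$ differs from the smallest Petz--R\'enyi relative entropy to a classical-quantum state by at most $C_\alpha\log(2+D^\alpha)$, where $C_\alpha$ does not depend on the dimensions. A logarithmic term is necessary. The regularization of $D^\alpha$ thereby acquires an operational meaning. At every positive rate except possibly one, it gives the exact error exponent for distinguishing many copies of a state from their best classical-quantum imitation, when the imitation is known to the tester. At high rates it also gives the exact security exponent of the randomness guaranteed by a measurement in an arbitrary basis. We find a single-letter formula for the regularization whenever $\rho_{AB}^\alpha$ is separable, although $D^{1/2}$ itself is not additive even on a separable state of two qubits. Finally, $D^\alpha$ is non-decreasing in $\alpha$ on $(0,1)$, while both this monotonicity and the relation to classical-quantum states fail near $\alpha=2$.
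\end{abstract}

\section{Introduction}

The quantum discord of a state $\rho_{AB}$ is the part of its mutual information that no measurement of $A$ preserves \cite{OZ01,HV01}. If $X$ is the outcome of a measurement and $E$ is the environment of an isometric extension of it, then \cite{Pia12}
\begin{equation}
D(\overline A;B)_\rho\equiv I(A;B)_\rho-\sup_{\{\Lambda_x\}}I(X;B)=\inf_{\{\Lambda_x\}}I(E;B|X).
\end{equation}
The discord vanishes exactly on the set $\CQ$ of classical-quantum states
\begin{equation}\label{eq:cq}
\tau_{AB}=\sum_j t_j\proj{v_j}_A\otimes\tau^j_B,
\end{equation}
where $\{\ket{v_j}\}$ is any orthonormal basis of $A$.

Seshadreesan, Berta, and Wilde \cite{SBW15} replaced $I(E;B|X)$ by the R\'enyi conditional mutual information of \cite{BSW15}, and so defined the R\'enyi quantum discord
\begin{equation}\label{eq:def}
D^\alpha(\overline A;B)_\rho\equiv\inf_{\{\Lambda_x\}}I_\alpha(E;B|X),\qquad\alpha\in(0,1)\cup(1,2].
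\end{equation}
They proved that it is non-negative, that it vanishes on $\CQ$, and that rank-one measurements suffice. They obtained monotonicity in $\alpha$ from a conjecture, and they asked for a relation of Koashi--Winter type.

The definition does not reveal what $D^\alpha$ measures. The quantity $I_\alpha$ compares a state with an ordered product of operator powers, and this product is in general not a state. Other R\'enyi conditional mutual informations have since been introduced \cite{DW16,RAW26,GBT26}. That of George, Berta, and Tomamichel \cite{GBT26} determines a strong converse exponent for an assisted form of state redistribution. Those authors also note that no general operational interpretation is known for the quantities of \cite{BSW15}.

A separate line of work quantifies discord by a distance to $\CQ$ \cite{MPS10,RSI16}. With the Petz--R\'enyi relative entropy $D_\alpha$ as the distance, one obtains
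\begin{equation}\label{eq:geo}
G^\alpha(\overline A;B)_\rho\equiv\min_{\tau\in\CQ}D_\alpha(\rho_{AB}\Vert\tau_{AB}).
\end{equation}
At $\alpha=1$ this is the relative entropy of discord, and at $\alpha=1/2$ it is a function of the Hellinger geometric discord. The work on local purity distillation shows that, at $\alpha=1$, the two approaches agree after regularization \cite{Dev05,HHH05}.

In this paper we ask whether $D^\alpha$ is, in effect, the distance $G^\alpha$. To our knowledge the two have not been compared for $\alpha\neq1$. There are two obstacles. First, $D^\alpha$ allows overcomplete measurements, whereas $G^\alpha$ allows only bases. Second, $D^\alpha$ contains powers of $\rho_A$ that do not commute with the measurement, whereas $G^\alpha$ contains none. We show for $\alpha<1$ that the first difference costs a constant and the second a logarithm of the discord, whatever the dimensions.

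\section{Overview of results}

All systems are finite-dimensional, and $\alpha\in(0,1)$ unless we say otherwise. We write $D^\alpha$ or $D^\alpha(\rho)$ for \eqref{eq:def}, and likewise for other quantities. None of the conjectures of \cite{SBW15} is assumed.

\begin{itemize}
\item Our main result (Theorem~\ref{thm:main}) gives
\begin{equation}\label{eq:overview}
|D^\alpha-G^\alpha|\leq\frac{1}{1-\alpha}\log\left(1+\min\{D^\alpha,G^\alpha\}\right)+C_\alpha,
\end{equation}
where $C_\alpha$ depends only on $\alpha$. A logarithmic term cannot be avoided (Proposition~\ref{prop:log}). In particular, the two quantities have the same regularization $D^\alpha_{\reg}$.

\item If $\rho_{AB}^\alpha$ is separable, then $D^\alpha_{\reg}$ has a single-letter formula (Theorem~\ref{thm:single}). This covers all states that are classical on $B$. The formula is not $D^\alpha$ itself, and we evaluate both at $\alpha=1/2$ on a two-qubit state for which they differ (Proposition~\ref{prop:example}).

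\item The function $\sup_{0<\alpha<1}\frac{1-\alpha}{\alpha}(D^\alpha_{\reg}-r)$ is the exact error exponent for testing $\rho^{\otimes n}$ against a known, adversarially chosen classical-quantum state, at all rates $r>0$ except possibly one. For $r>D^{1/2}_{\reg}$ it is also an exact security exponent for randomness extraction (Theorem~\ref{thm:exp}). Using the recent strong converse for the entanglement cost, we show that it is positive precisely below the regularized discord (Proposition~\ref{prop:limit}).

\item The R\'enyi discord is non-decreasing in $\alpha$ on $(0,1)$ (Proposition~\ref{prop:order}). This fails for $\alpha$ near two, and so does the equality of the two regularizations (Proposition~\ref{prop:example}).
\end{itemize}

\section{Preliminaries}

\textbf{Norms, states, and measurements.} Logarithms are natural, and real or complex powers of a positive semi-definite operator are taken on its support. We write $\Vert Z\Vert_p\equiv(\Tr|Z|^p)^{1/p}$ for $p>0$, and $F(\rho,\tau)\equiv\Vert\sqrt\rho\sqrt\tau\Vert_1^2$. If $\ket f$ is a vector of $A$ and $Z$ acts on $AB$, then $\bra fZ\ket f$ is an operator on $B$. A rank-one POVM is a finite family $\varphi=\{\ket{\varphi_x}\}$ with $\sum_x\proj{\varphi_x}=I_A$. Throughout,
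\begin{equation}
p\equiv\frac1\alpha,\qquad u\equiv1-\alpha,\qquad s\equiv p-1=up,\qquad\kappa\equiv\min\{\alpha,1-\alpha\}.
\end{equation}
The symbol $C_\alpha$ denotes a positive constant that depends only on $\alpha$ and may change from line to line.

\bigskip
\noindent\textbf{R\'enyi information measures.} The Petz--R\'enyi relative entropy is $D_\alpha(\rho\Vert\tau)\equiv-\frac1u\log\Tr\{\rho^\alpha\tau^u\}$, with the usual value $+\infty$ if $\alpha>1$ and the support of $\rho$ is not contained in that of $\tau$. The R\'enyi conditional mutual information in \eqref{eq:def} is
\begin{equation}\label{eq:cmi}
I_\alpha(E;B|X)_\theta\equiv-\frac1u\log\left\Vert\theta_X^{-u/2}\Tr_E\left\{\theta_{EX}^{u/2}\theta_{EXB}^{\alpha}\theta_{EX}^{u/2}\right\}\theta_X^{-u/2}\right\Vert_p .
\end{equation}
By \cite[Section~5.1]{SBW15}, we may restrict \eqref{eq:def} to rank-one POVMs. For $p>1$ we also use the sandwiched quantities
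\begin{equation}
\widetilde Q_p(Y\Vert S)\equiv\Tr\left\{\left(S^{-u/2}YS^{-u/2}\right)^p\right\},\qquad\widetilde H_p(X|R)\equiv-\frac1s\log\widetilde Q_p(\rho_{XR}\Vert I_X\otimes\rho_R),
\end{equation}
where $Y\geq0$ is supported in the support of $S\geq0$. The first does not increase when a channel is applied to both arguments \cite{FL13,Bei13}. The function $s\mapsto s\widetilde H_{1+s}(X|R)$ is concave \cite{HT16}.

\bigskip
\noindent\textbf{Operator inequalities.} We need four known facts.

\begin{enumerate}
\item[(J)] \emph{Jensen's trace inequality.} If $Y\geq0$, $V$ is an isometry, and $p\geq1$, then $\Tr\{(V^\dag YV)^p\}\leq\Tr\{V^\dag Y^pV\}$.
\item[(P)] \emph{Pinching} \cite{Hay02}. If $Y\geq0$ and $\Pi$ is a sum of mutually orthogonal projections $\Pi_1,\ldots,\Pi_L$, then $\Pi Y\Pi\leq L\sum_a\Pi_aY\Pi_a$.
\item[(S)] \emph{Stein interpolation} (see \cite{Bei13}). Let $K(z)$ be an entire matrix-valued function that is bounded on vertical strips. Let $1/p(u)\in[0,1]$ be affine in $u$ on an interval. Then $\log\sup_{t\in\mathbb R}\Vert K(u+it)\Vert_{p(u)}$ is convex in $u$ on that interval. The same holds if $K(z)$ is a linear map on matrices and the norm is the induced $p(u)\to p(u)$ norm.
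\item[(M)] \emph{The Marcus--Spielman--Srivastava theorem} \cite[Corollary~1.5]{MSS15}. If $\sum_i\proj{g_i}=I$ and $\Vert g_i\Vert^2\leq\delta$ for all $i$, then for every positive integer $N$ the indices can be partitioned into $N$ classes, each satisfying $\Vert\sum_{i\in\text{class}}\proj{g_i}\Vert_\infty\leq(N^{-1/2}+\delta^{1/2})^2$.
\end{enumerate}

\section{R\'enyi discord as a norm}

We begin by writing $D^\alpha$ and $G^\alpha$ in a common form. It will be useful to replace the marginal $\rho_A$ in the definition of $D^\alpha$ by an arbitrary state.

\begin{definition}
Let $\omega$ be a state of $A$ and $\varphi$ a rank-one POVM. Put $q_x\equiv\bra{\varphi_x}\omega\ket{\varphi_x}$, omit the outcomes with $q_x=0$, and define
\begin{equation}\label{eq:T}
\ket{f_x}\equiv q_x^{-u/2}\omega^{u/2}\ket{\varphi_x},\qquad T_{\omega,\varphi}(Z_{AB})\equiv\bigoplus_x\bra{f_x}Z_{AB}\ket{f_x}.
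\end{equation}
For $\alpha\in(0,1)$, let
\begin{equation}
D^\alpha_\omega(\rho)\equiv-\frac1u\log\sup_\varphi\Vert T_{\omega,\varphi}(\rho_{AB}^\alpha)\Vert_p,\qquad\widehat D^\alpha(\rho)\equiv\inf_\omega D^\alpha_\omega(\rho).
\end{equation}
\end{definition}

Both quantities are non-negative, because $T_{\omega,\varphi}$ contracts the $p$-norm (Lemma~\ref{lem:band} in Appendix~\ref{app}).

\begin{proposition}\label{prop:norm}
For $\alpha\in(0,1)\cup(1,2]$ and every rank-one POVM $\varphi$,
\begin{equation}\label{eq:norm}
I_\alpha(E;B|X)=-\frac1u\log\Vert T_{\rho_A,\varphi}(\rho^\alpha_{AB})\Vert_p .
\end{equation}
In particular, $D^\alpha=D^\alpha_{\rho_A}\geq\widehat D^\alpha$ for $\alpha\in(0,1)$.
\end{proposition}

\begin{proof}
The isometry $U=\sum_x\ket x_E\ket x_X\bra{\varphi_x}$ extends the measurement. For $\theta=U\rho_{AB}U^\dag$ we have $\theta_{EX}=U\rho_AU^\dag$ and $\theta_X=\sum_xq_x\proj x$. The partial trace in \eqref{eq:cmi} therefore equals $\sum_x\proj x\otimes\bra{\varphi_x}\rho_A^{u/2}\rho_{AB}^\alpha\rho_A^{u/2}\ket{\varphi_x}$, which gives the claim.
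\end{proof}

For a vector $\ket f$ of $A$, put
\begin{equation}
h(f)\equiv\left\Vert\bra f\rho_{AB}^\alpha\ket f\right\Vert_p=\left\Vert\rho_{AB}^{\alpha/2}\ket f\right\Vert_{2p}^2 .
\end{equation}
Then $\Vert T_{\omega,\varphi}(\rho^\alpha)\Vert_p^p=\sum_xh(f_x)^p$. Since $\sqrt h$ is a seminorm, and by (J),
\begin{equation}\label{eq:h}
h(f_1+\cdots+f_K)\leq K\sum_kh(f_k),\qquad h(f)\leq\bra f\rho_A\ket f^\alpha\,\Vert f\Vert^{2u}.
\end{equation}
For $\tau$ as in \eqref{eq:cq}, we have $\Tr\{\rho^\alpha\tau^u\}=\sum_jt_j^u\Tr\{\bra{v_j}\rho^\alpha\ket{v_j}(\tau^j)^u\}$. H\"older's inequality and its equality case, used first for the $\tau^j$ and then for the $t_j$, give
\begin{equation}\label{eq:G}
e^{-uG^\alpha}=\max_{\{v_j\},\{t_j\}}\sum_jt_j^u\,h(v_j)=\max_{\{v_j\}}\Big(\sum_jh(v_j)^p\Big)^{1/p}.
\end{equation}

\subsection{Monotonicity in the R\'enyi parameter}

Dupuis and Wilde \cite{DW16} made R\'enyi conditional mutual informations monotone in $\alpha$ by adding an optimization over unitaries that commute with the marginals. Their interpolation argument applies to the R\'enyi discord without changing its definition, because the one unitary that is needed can be absorbed into the measurement.

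\begin{proposition}\label{prop:order}
If $0<\alpha\leq\beta<1$, then $D^\alpha\leq D^\beta\leq D$.
\end{proposition}

\begin{proof}
With $q_x=\bra{\varphi_x}\rho_A\ket{\varphi_x}$, define
\begin{equation}
K_\varphi(z)\equiv\bigoplus_xq_x^{-z/2}\rho_{AB}^{(1-z)/2}\rho_A^{z/2}\ket{\varphi_x},\qquad M(u)\equiv\sup_\varphi\Vert K_\varphi(u)\Vert^2_{2/(1-u)}.
\end{equation}
Since $K_\varphi(u)^\dag K_\varphi(u)=T_{\rho_A,\varphi}(\rho^{1-u})$, we have $D^{1-u}=-\frac1u\log M(u)$ and $M(0)=1$.

Let $\ket{\varphi'_x}=\rho_A^{it/2}\ket{\varphi_x}$, where we extend $\rho_A^{it/2}$ by the identity on the kernel of $\rho_A$. This is a rank-one POVM with the same probabilities $q_x$, and $K_\varphi(u+it)$ has the same singular values as $K_{\varphi'}(u)$. An extra supremum over $t$ thus leaves $M(u)$ unchanged. By (S), $\log M$ is a supremum of convex functions on $[0,1)$. It is therefore convex, and $D^{1-u}$ is non-increasing in $u$.

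For the last inequality, fix $\varphi$ and write $q_x\rho^x_B=\bra{\varphi_x}\rho_{AB}\ket{\varphi_x}$. H\"older's inequality with the operator $\bigoplus_x(q_x\rho^x_B)^u$ gives
\begin{equation}
M(u)\geq g(u)\equiv\sum_x\Tr\left\{\bra{\varphi_x}\rho_A^{u/2}\rho_{AB}^{1-u}\rho_A^{u/2}\ket{\varphi_x}(\rho_B^x)^u\right\}.
\end{equation}
The operator $\rho_{AB}$ annihilates $\ket{\varphi_x}\otimes\ker\rho_B^x$, so the support projections $(\rho_B^x)^0$ can be dropped when evaluating $g$ and $g'$ at zero. Hence $g(0)=1$ and
\begin{equation}
-g'(0)=H(A)-H(AB)+\sum_xq_xH(\rho_B^x)=I(A;B)-I(X;B).
\end{equation}
It follows that $\lim_{u\downarrow0}D^{1-u}\leq I(A;B)-I(X;B)$ for every $\varphi$.
\end{proof}

\section{R\'enyi discord and the distance to classical-quantum states}

\subsection{A dimension-independent comparison}

\begin{theorem}\label{thm:main}
For every $\alpha\in(0,1)$ there is a constant $C_\alpha$ such that all finite-dimensional states $\rho_{AB}$ satisfy
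\begin{align}
G^\alpha&\leq\widehat D^\alpha+\frac{\log(1+\widehat D^\alpha)}{1-\alpha}+C_\alpha,\label{eq:main1}\\
D^\alpha&\leq G^\alpha+\frac{\log(1+G^\alpha)}{1-\alpha}+C_\alpha.\label{eq:main2}
\end{align}
Since $\widehat D^\alpha\leq D^\alpha$, these inequalities imply \eqref{eq:overview}.
\end{theorem}

\begin{proof}
For a state $\omega$ of $A$ and $k\in\mathbb Z$, let $P_k$ be the spectral projection of $\omega$ onto $[e^k,e^{k+1})$. Define the $j$th band of an operator $Z_{AB}$ by
\begin{equation}\label{eq:band}
Z^{(j)}\equiv\sum_kP_{k+j}ZP_k .
\end{equation}
Let $L$ be any positive integer. We prove two estimates and then choose $L$.

\emph{From a POVM to a basis.} Fix $\omega$ and $\varphi$, and write $T=T_{\omega,\varphi}$ and $Y=\rho^\alpha$, so that $\Vert Y\Vert_p=1$. Then
\begin{align}
\Vert T(Y)\Vert_p&\leq L\sum_{m\in\mathbb Z}\Vert T(Y^{(mL)})\Vert_p\\
&\leq L\left(\Vert T(Y^{(0)})\Vert_p+C_\alpha e^{-\kappa L/2}\right).\label{eq:split}
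\end{align}
The first inequality is (P) for the $L$ projections $\sum_{k\equiv a\ (\mathrm{mod}\ L)}P_k$, combined with the positivity of $T$ and the triangle inequality. Here we use that $T$ sees only the support of $\omega$. The second inequality follows by summing the bound of Lemma~\ref{lem:band} over $m\neq0$.

To treat the diagonal band, define weights $\mu_{xk}\geq0$ and unit vectors $\ket{w_{xk}}$ by
\begin{equation}
\sqrt{\mu_{xk}}\ket{w_{xk}}=(e^{-k-1}\omega)^{u/2}P_k\ket{\varphi_x},
\end{equation}
omitting zero vectors. Since $e^k\leq\omega<e^{k+1}$ on the range of $P_k$,
\begin{equation}\label{eq:weights}
\sum_{x,k}\mu_{xk}\proj{w_{xk}}\leq I,\qquad\sum_ke^{k+1}\mu_{xk}\leq\sum_ke^{k+1}\Vert P_k\varphi_x\Vert^2\leq e\,q_x .
\end{equation}
The $x$th block of $T(Y^{(0)})$ has $p$-norm at most
\begin{equation}
\sum_kh(P_kf_x)=\sum_k\left(\frac{e^{k+1}\mu_{xk}}{q_x}\right)^u\mu_{xk}^\alpha\,h(w_{xk})\leq e\Big(\sum_k\mu_{xk}h(w_{xk})^p\Big)^{1/p},
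\end{equation}
by H\"older's inequality and the second part of \eqref{eq:weights}. Take $p$th powers and sum over $x$. The first part of \eqref{eq:weights}, Lemma~\ref{lem:round}, and \eqref{eq:G} then give $\Vert T(Y^{(0)})\Vert_p\leq8e\cdot e^{-uG^\alpha}$. Inserting this in \eqref{eq:split} and optimizing over $\omega$ and $\varphi$, we obtain
\begin{equation}\label{eq:est1}
e^{-u\widehat D^\alpha}\leq C_\alpha L\left(e^{-uG^\alpha}+e^{-\kappa L/2}\right).
\end{equation}

\emph{From a basis to a POVM.} Now take $\omega=\rho_A$. Let $\{v_j\}$ and $\{t_j\}$ attain the first maximum in \eqref{eq:G}, and consider only indices with $t_j>0$. Write $v_j=v_j^-+v_j^0+v_j^+$ as follows. The vector $v_j^0$ collects the $2L+1$ components $P_kv_j$ with $|k-\lfloor\log t_j\rfloor|\leq L$. The vector $v_j^+$ collects those with larger $k$, and $v_j^-$ is the remainder.

Thus $v_j^-$ lies in a spectral subspace on which $\rho_A\leq e^{-L}t_j$, and $v_j^+$ in one on which $\rho_A\geq e^Lt_j$. The second inequality in \eqref{eq:h} gives
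\begin{align}
t_j^u\,h(v_j^-)&\leq e^{-\alpha L}t_j,\\
t_j^u\,h(v_j^+)&\leq\bra{v_j^+}\rho_A\ket{v_j^+}^\alpha\left(t_j\Vert v_j^+\Vert^2\right)^u\leq e^{-uL}\bra{v_j}\rho_A\ket{v_j}.
\end{align}
Summing over $j$ and using the first inequality in \eqref{eq:h} twice, we find
\begin{equation}\label{eq:middle}
e^{-uG^\alpha}\leq6e^{-\kappa L}+3(2L+1)\sum_{j,k}t_j^u\,h(P_kv_j).
\end{equation}

Put $m_{jk}=\Vert P_kv_j\Vert^2$ and $\ket{\varphi_{jk}}=(e^{-k}\rho_A)^{-u/2}P_k\ket{v_j}$. Then $\sum_{j,k}\proj{\varphi_{jk}}\leq I$, so these vectors are part of a rank-one POVM. In the notation of \eqref{eq:T}, we have $q_{jk}\leq e^{k+1}m_{jk}$ and $f_{jk}=(e^k/q_{jk})^{u/2}P_kv_j$. Therefore
\begin{equation}
\sum_{j,k}t_j^u\,h(P_kv_j)\leq e\sum_{j,k}(t_jm_{jk})^uh(f_{jk})\leq e\Big(\sum_{j,k}h(f_{jk})^p\Big)^{1/p}\leq e\cdot e^{-uD^\alpha}.
\end{equation}
The second inequality is H\"older's, with $\sum_{j,k}t_jm_{jk}\leq1$. The third follows from Proposition~\ref{prop:norm}, since completing the POVM only adds non-negative terms. With \eqref{eq:middle}, this yields
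\begin{equation}\label{eq:est2}
e^{-uG^\alpha}\leq C_\alpha L\left(e^{-uD^\alpha}+e^{-\kappa L/2}\right).
\end{equation}

\emph{Choice of $L$.} Both \eqref{eq:est1} and \eqref{eq:est2} have the form $e^{-ua}\leq C_\alpha L(e^{-ub}+e^{-\kappa L/2})$ with $0\leq a<\infty$. Take $L=\lceil C'(1+a)\rceil$, with $C'$ depending only on $\alpha$ and so large that $C_\alpha Le^{-\kappa L/2}\leq\frac12e^{-ua}$. Then $b\leq a+\frac1u\log(2C_\alpha L)$, which proves both claims.
\end{proof}

\subsection{A logarithmic term is necessary}

\begin{proposition}\label{prop:log}
For every $\alpha\in(0,1)$ there are states with arbitrarily large $G^\alpha$ such that
\begin{equation}
D^\alpha\geq G^\alpha+\log(1+G^\alpha)-C_\alpha .
\end{equation}
\end{proposition}

\begin{proof}
Let $K\geq2$ and $w=e^{-2K/u}$. On $A=\mathbb C^K\oplus\mathbb C^M$, let $\sigma$ be the state that equals $\sum_{k=1}^Kwe^k\proj k$ on the first summand and is a multiple of the identity on the second. This is possible because $\sum_kwe^k\leq2we^K<1$. Since $we^K=w^\alpha e^{-K}$, we can take $M$ so large that
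\begin{equation}
\Vert\sigma\Vert_p\leq2we^K+M^{-u}\leq3w^\alpha K^{-u}.
\end{equation}
Put $\ket v=K^{-1/2}\sum_k\ket k$, so that $w\proj v\leq\sigma$. Let $\ket\psi_{AB}$ be an unnormalized purification of $\sigma-w\proj v$ whose support on $B$ is orthogonal to $\ket0_B$. The state
\begin{equation}
\rho_{AB}=w\proj v\otimes\proj0+\proj\psi
\end{equation}
has $\rho_A=\sigma$. Choosing $\tau=\proj v\otimes\proj0$ in \eqref{eq:geo} gives $G^\alpha\leq\frac\alpha u\log\frac1w=2\alpha K/u^2$.

Let $T=T_{\sigma,\varphi}$ for any $\varphi$, and use the same symbol when $B$ is trivial. The blocks of $T(\proj\psi)$ have rank at most one, so
\begin{equation}
\Vert T(\proj\psi)\Vert_p=\Vert T(\psi_A)\Vert_p\leq\Vert\sigma\Vert_p .
\end{equation}
Each band of $\proj v$ has at most $K$ non-zero entries. They equal $1/K$ and lie in distinct rows and columns, so the band has $p$-norm at most $K^{-u}$. Summing Lemma~\ref{lem:band} over all bands gives $\Vert T(\proj v)\Vert_p\leq C_\alpha K^{-u}$.

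Since $\rho^\alpha=w^\alpha\proj v\otimes\proj0+(1-w)^{-u}\proj\psi$, we conclude that $\Vert T(\rho^\alpha)\Vert_p\leq C_\alpha w^\alpha K^{-u}$. That is,
\begin{equation}
D^\alpha\geq2\alpha K/u^2+\log K-C_\alpha .
\end{equation}
This proves the inequality. As $K\to\infty$ we have $D^\alpha\to\infty$, and then $G^\alpha\to\infty$ by \eqref{eq:main2}.
\end{proof}

\subsection{Regularization and a Koashi--Winter relation}

Product choices show that $D^\alpha$, $\widehat D^\alpha$, and $G^\alpha$ are subadditive on tensor products. Their regularizations therefore exist and are infima over the number of copies. The error terms of Theorem~\ref{thm:main} are $O(\log n)$ on $\rho^{\otimes n}$, which gives the following.

\begin{corollary}\label{cor:reg}
For $\alpha\in(0,1)$,
\begin{equation}
D^\alpha_{\reg}(\rho)\equiv\lim_{n\to\infty}\frac1nD^\alpha(\rho^{\otimes n})=\lim_{n\to\infty}\frac1n\widehat D^\alpha(\rho^{\otimes n})=\lim_{n\to\infty}\frac1nG^\alpha(\rho^{\otimes n}).
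\end{equation}
\end{corollary}

Let $R$ purify $\rho_{AB}$, and let $X$ be the outcome of measuring $A$ in a basis $\{v_j\}$. In the canonical purification, $\rho_R$ is the transpose of $\rho_{AB}$, and the unnormalized state of $R$ given $j$ is the transpose of $\rho_{AB}^{1/2}\proj{v_j}\rho_{AB}^{1/2}$. Hence $\widetilde Q_p(\rho_{XR}\Vert I_X\otimes\rho_R)=\sum_jh(v_j)^p$, and \eqref{eq:G} becomes
\begin{equation}\label{eq:dual}
G^\alpha(\overline A;B)_\rho=\min_{\{v_j\}}\widetilde H_{1/\alpha}(X|R).
\end{equation}
This identity is an instance of the duality in \cite{TBH14}, and the view of discord as secure randomness is developed in \cite{Col12}.

Together, \eqref{eq:overview} and \eqref{eq:dual} say that the R\'enyi discord with $B$ equals, up to a logarithmic term, the least uncertainty that $R$ can have about a complete measurement of $A$. This is a R\'enyi form of the Koashi--Winter relation $D(\overline A;B)=H(A)-\sup I(X;R)$ \cite{KW04}. A relation of this type for different R\'enyi quantities appears in \cite{Deb17}.

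\section{A single-letter formula}

Devetak and Winter \cite{DW04} showed that the one-way classical correlation, and with it the discord, is additive when one of the two states is separable. In this section we prove a R\'enyi analogue for $\widehat D^\alpha$ and show that it fails for $D^\alpha$.

Call a map on $A$ \emph{entanglement breaking} if it has the form $\Phi(Z)=\sum_y\Tr\{F_yZ\}\gamma_y$ with $F_y,\gamma_y\geq0$. It need not preserve the trace. Put $\Vert\Phi\Vert\equiv\max\{\Vert\Phi(Z)\Vert_p:Z\geq0,\ \Vert Z\Vert_p=1\}$. The next lemma rests on a noncommutative version of the converse to Schur's test for positive matrices.

\begin{lemma}\label{lem:eb}
For $\alpha\in(0,1)$,
\begin{equation}
e^{-u\widehat D^\alpha(\rho)}=\sup\left\{\Vert(\Phi\otimes\id_B)(\rho^\alpha)\Vert_p:\Phi\text{ entanglement breaking},\ \Vert\Phi\Vert\leq1\right\}.
\end{equation}
\end{lemma}

\begin{proof}
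The maps $T_{\omega,\varphi}$ are admissible by Lemma~\ref{lem:band}, which proves ``$\leq$''.

Conversely, let $\Phi$ be admissible. By adding $\epsilon\Tr\{\cdot\}I$, rescaling, and finally letting $\epsilon\to0$, we may assume that $\Vert\Phi\Vert=1$ and that $\Phi$ and $\Phi^\dag$ send non-zero positive semi-definite operators to positive definite ones. Write a maximizer in the definition of $\Vert\Phi\Vert$ as $\omega^\alpha$ and its image as $\nu^\alpha$, where $\omega$ and $\nu$ are states.

By H\"older's inequality, $\Tr\{\Phi^\dag(\nu^u)Z\}\leq\Vert Z\Vert_p$ for all $Z\geq0$, with equality at $Z=\omega^\alpha$. So $\Vert\Phi^\dag(\nu^u)\Vert_{1/u}=1$, and the equality case gives $\Phi^\dag(\nu^u)=\omega^u$. In particular, both $\nu$ and $\omega$ are invertible. It follows that
\begin{equation}
\mathcal E(Z)\equiv\nu^{u/2}\,\Phi(\omega^{-u/2}Z\omega^{-u/2})\,\nu^{u/2}
\end{equation}
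preserves the trace and satisfies $\mathcal E(\omega)=\nu$. Being entanglement breaking, $\mathcal E$ consists of the measurement channel $\mathcal M$ of a rank-one POVM $\varphi$, followed by a preparation. With $Y=\omega^{u/2}\rho^\alpha\omega^{u/2}$, data processing gives
\begin{align}
\Vert(\Phi\otimes\id_B)(\rho^\alpha)\Vert_p^p&=\widetilde Q_p(\mathcal E(Y)\Vert\mathcal E(\omega)\otimes I_B)\\
&\leq\widetilde Q_p(\mathcal M(Y)\Vert\mathcal M(\omega)\otimes I_B)=\Vert T_{\omega,\varphi}(\rho^\alpha)\Vert_p^p .
\end{align}
This proves ``$\geq$''.
\end{proof}

\begin{theorem}\label{thm:single}
Let $\alpha\in(0,1)$ and suppose that the operator $\rho_{AB}^\alpha$ is separable. Then $\widehat D^\alpha(\rho\otimes\sigma)=\widehat D^\alpha(\rho)+\widehat D^\alpha(\sigma)$ for every state $\sigma_{A'B'}$. Consequently,
\begin{equation}
D^\alpha_{\reg}(\rho)=\widehat D^\alpha(\rho).
\end{equation}
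\end{theorem}

\begin{proof}
Only superadditivity needs proof. Let $\Phi(Z)=\sum_y\Tr\{F_yZ\}\gamma_y$ be entanglement breaking on $AA'$, with $\Vert\Phi\Vert\leq1$. Write $\rho^\alpha=\sum_kY_k\otimes W_k$ with $Y_k,W_k\geq0$. The map on $A'$ given by
\begin{equation}
\Psi(Z)\equiv(\Phi\otimes\id_B)(\rho^\alpha\otimes Z)=\sum_{y,k}\Tr\{F_y(Y_k\otimes Z)\}\,\gamma_y\otimes W_k
\end{equation}
is entanglement breaking.

For each $Z\geq0$ with $\Vert Z\Vert_p=1$, the map $Y\mapsto\Phi(Y\otimes Z)$ on $A$ is entanglement breaking and has norm at most one. Lemma~\ref{lem:eb} for $\rho$ thus gives $\Vert\Psi\Vert\leq e^{-u\widehat D^\alpha(\rho)}$. Lemma~\ref{lem:eb} for $\sigma$ then gives
\begin{equation}
\Vert(\Phi\otimes\id_{BB'})(\rho^\alpha\otimes\sigma^\alpha)\Vert_p=\Vert(\Psi\otimes\id_{B'})(\sigma^\alpha)\Vert_p\leq e^{-u\widehat D^\alpha(\rho)}e^{-u\widehat D^\alpha(\sigma)}.
\end{equation}
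Taking the supremum over $\Phi$ proves additivity. The last claim follows by induction and Corollary~\ref{cor:reg}.
\end{proof}

The hypothesis holds for all $\alpha\in(0,1)$ if $\rho_{AB}$ is classical on $B$, which is the setting of the Holevo bound. It also holds for every full-rank state, entangled or not, once $\alpha$ is small enough. Indeed, $\rho^\alpha\to I$ as $\alpha\to0$, and $I$ is an interior point of the separable cone \cite{GB02}.

\begin{proposition}\label{prop:example}
Let $\ket{\psi_\pm}=(2\ket0\pm\ket1)/\sqrt5$ and $\rho_{AB}=\frac12\proj{\psi_+}\otimes\proj0+\frac12\proj{\psi_-}\otimes\proj1$. Then
\begin{equation}
D^{1/2}=-\log\frac{113}{125}\ >\ D^{1/2}_{\reg}=-\log\frac{17+3\sqrt{89}}{50}\ >\ D^2=0 .
\end{equation}
Thus $D^{1/2}$ is not additive. Moreover, for all $\alpha\leq2$ sufficiently close to two, $D^\alpha<D^{1/2}$ and the regularization of $D^\alpha$ is strictly smaller than that of $G^\alpha$.
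\end{proposition}

\begin{proof}
Let $\alpha=1/2$, $a=4/5$, and $b=1/5$. For a vector $f$, put $y=(|\langle0|f\rangle|^2,|\langle1|f\rangle|^2)^T$. Then
\begin{equation}\label{eq:quad}
h(f)^2=\frac12\sum_\pm|\langle\psi_\pm|f\rangle|^4\leq y^TNy,\qquad N\equiv\begin{pmatrix}a^2&3ab\\3ab&b^2\end{pmatrix},
\end{equation}
with equality if $f$ is real. Let $z=(z_0,z_1)^T$ be a unit vector with positive entries. For $\omega=\operatorname{diag}(z_0^2,z_1^2)$ and the measurement $\ket{\varphi_\pm}=(\ket0\pm\ket1)/\sqrt2$, we get
\begin{equation}\label{eq:attain}
\sum_\pm h(f_\pm)^2=z^TNz .
\end{equation}

The matrix $N$ has one negative eigenvalue and the positive eigenvalue $\lambda=(17+3\sqrt{89})/50\approx0.9060$. If $z$ is the eigenvector for $\lambda$, then $N\leq\lambda zz^T$. With $Z=\operatorname{diag}(z_0,z_1)$, it follows from \eqref{eq:quad} and Lemma~\ref{lem:band} that, for all $\omega$ and $\varphi$,
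\begin{equation}
\sum_xh(f_x)^2\leq\lambda\sum_x\bra{f_x}Z\ket{f_x}^2\leq\lambda\Vert Z\Vert_2^2=\lambda .
\end{equation}
This is attained by \eqref{eq:attain}. Hence $D^{1/2}_{\reg}=\widehat D^{1/2}=-\log\lambda$ by Theorem~\ref{thm:single}.

Now fix $\omega=\rho_A=\operatorname{diag}(a,b)$ and put $t_x=a|\langle0|\varphi_x\rangle|^2/q_x$, so that $\sum_xq_xt_x=a$. By \eqref{eq:quad},
\begin{equation}
\sum_xh(f_x)^2\leq\sum_xq_x\left[at_x^2+6\sqrt{ab}\,t_x(1-t_x)+b(1-t_x)^2\right]\leq a^3+6(ab)^{3/2}+b^3=\frac{113}{125}.
\end{equation}
The second inequality holds because the bracket is concave in $t_x$. The bound is attained by \eqref{eq:attain} with $z=(\sqrt a,\sqrt b)^T$, and $113/125=0.904<\lambda$.

For $\alpha=2$ and the same measurement, $f_\pm=2^{-1/2}\rho_A^{-1/2}\varphi_\pm$. So $\langle f_\pm|\psi_\pm\rangle=1$ and $\langle f_\pm|\psi_\mp\rangle=0$. Thus $T_{\rho_A,\varphi}(\rho^2)$ has two non-zero eigenvalues, both equal to $1/4$, and \eqref{eq:norm} vanishes. For this fixed measurement \eqref{eq:norm} is continuous in $\alpha$, so $D^\alpha<D^{1/2}_{\reg}$ near two. On the other hand, $G^\alpha\geq G^{1/2}$ on every tensor power, because $D_\alpha$ is non-decreasing in $\alpha$. Subadditivity of $D^\alpha$ and Corollary~\ref{cor:reg} give the last claim.
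\end{proof}

\section{Error exponents}

\subsection{Testing for discord and extracting randomness}

In the first task, an adversary imitates $\rho^{\otimes n}$ by a state $\tau$ of $A^nB^n$ with zero discord. The basis of $\tau$ may be entangled across the copies. A tester who knows $\tau$ must accept it with probability at most $e^{-nr}$. (A test that did not depend on $\tau$ would have to reject the convex hull of $\CQ$, and so would be a test for entanglement.) The worst-case probability of rejecting the true state is
\begin{equation}
\varepsilon_n(r)\equiv\sup_{\tau\in\CQ}\ \min\left\{\Tr\{(I-\Lambda)\rho^{\otimes n}\}:0\leq\Lambda\leq I,\ \Tr\{\Lambda\tau\}\leq e^{-nr}\right\}.
\end{equation}

In the second task, an adversary holds the purifying system $R^n$ and announces a basis of $A^n$. Alice measures in that basis and applies a function $g$ to the outcome $X$, producing a key with $\lceil e^{nr}\rceil$ values. With $\pi$ the uniform distribution, the worst-case insecurity is the relative entropy
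\begin{equation}
\delta_n(r)\equiv\sup_{\{v_j\}}\ \min_g\ D\left(\rho_{g(X)R^n}\Vert\pi\otimes\rho_R^{\otimes n}\right).
\end{equation}

\begin{theorem}\label{thm:exp}
Let $r_0\equiv\inf_{0<\alpha<1}D^\alpha_{\reg}$ and
\begin{equation}
\xi(r)\equiv\sup_{0<\alpha<1}\frac{1-\alpha}{\alpha}\left(D^\alpha_{\reg}-r\right).
\end{equation}
For every $r>0$ with $r\neq r_0$,
\begin{align}
\liminf_{n\to\infty}-\frac1n\log\varepsilon_n(r)&=\xi(r),\label{eq:test}\\
\sup_{1/2\leq\alpha<1}\frac{1-\alpha}{\alpha}\left(D^\alpha_{\reg}-r\right)\leq\liminf_{n\to\infty}-\frac1n\log\delta_n(r)&\leq\xi(r).\label{eq:rand}
\end{align}
The two bounds in \eqref{eq:rand} coincide if $r>D^{1/2}_{\reg}$.
\end{theorem}

\begin{proof}
We start with the lower bounds. For states $\sigma,\tau$ and $\lambda>0$, there is a test $\Lambda$ such that \cite{ANSV08}
\begin{equation}
\Tr\{(I-\Lambda)\sigma\}+\lambda\Tr\{\Lambda\tau\}\leq\lambda^u\Tr\{\sigma^\alpha\tau^u\}.
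\end{equation}
For $\sigma=\rho^{\otimes n}$ and $\tau\in\CQ$, the last trace is at most $Q\equiv e^{-unD^\alpha_{\reg}}$, by Corollary~\ref{cor:reg} and subadditivity of $G^\alpha$. Choosing $\lambda^\alpha=Qe^{nr}$ gives $\varepsilon_n(r)\leq e^{-sn(D^\alpha_{\reg}-r)}$.

For randomness extraction, Hayashi's bound \cite{Hay15} states that for each $s\in(0,1]$ some function $g$ has insecurity at most
\begin{equation}
\frac1s\left(\ell_n\lceil e^{nr}\rceil\right)^se^{-s\widetilde H_{1+s}(X|R^n)}.
\end{equation}
Here $\ell_n$ is the number of distinct eigenvalues of $\rho_R^{\otimes n}$, which is polynomial in $n$. By \eqref{eq:dual}, the entropy is at least $nD^\alpha_{\reg}$ for every basis. This proves the lower bound in \eqref{eq:rand}.

If $r<r_0$, then $\xi(r)=\infty$ and nothing remains to be shown. Let $r>r_0$, and consider the functions
\begin{equation}
\phi(s)=s\left[\frac1mD_{1/(1+s)}(\rho^{\otimes m}\Vert\tau)-r\right],\qquad s\geq0,
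\end{equation}
where $m\geq1$ and $\tau$ is a full-rank classical-quantum state of $A^mB^m$. They vanish at zero. They are concave, since $sD_{1/(1+s)}$ is the perspective of the concave function $\alpha\mapsto-\log\Tr\{(\rho^{\otimes m})^\alpha\tau^{1-\alpha}\}$. Tensor products show that the family is closed under convex combinations with rational weights.

By Corollary~\ref{cor:reg}, the pointwise infimum of the family is $s(D_{\reg}^{1/(1+s)}-r)$, which is negative for some $s$. For every $\eta>0$, Lemma~\ref{lem:minimax} therefore provides $m$ and $\tau$ such that $\sup_s\phi(s)\leq\xi(r)+\eta$ and $\phi$ takes a negative value.

Let the adversary use $\tau^{\otimes k}$ on $n=mk$ copies. The converse part of the quantum Hoeffding bound \cite{Nag06,ANSV08} states that, for tests with $\Tr\{\Lambda\tau^{\otimes k}\}\leq e^{-kmr}$, the probability of rejecting $\rho^{\otimes mk}$ decays in $k$ with exponent at most $m\sup_s\phi(s)$. Letting $\eta\to0$ proves \eqref{eq:test}.

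For \eqref{eq:rand}, apply Lemma~\ref{lem:minimax} to the functions $\phi(s)=s[\frac1m\widetilde H_{1+s}(X|R^m)-r]$, indexed by $m$ and a basis of $A^m$. They are concave, are closed under rational convex combinations, and by \eqref{eq:dual} have the same pointwise infimum. Let the adversary repeat the resulting basis on $k$ blocks. Li, Yao, and Hayashi \cite{LYH23} proved that, for $k$ copies of a classical-quantum source and key rate $mr$ per copy, the least insecurity decays in $k$ with exponent at most $\sup_{s\geq0}s[\widetilde H_{1+s}(X|R^m)-mr]$. This gives the upper bound.

Finally, $\xi(r)\geq0$, as is seen by letting $\alpha\to1$. If $r>D^{1/2}_{\reg}$, then the terms with $\alpha<1/2$ are negative by Proposition~\ref{prop:order}, so they do not affect the supremum.
\end{proof}

\subsection{The threshold rate}

We now identify the rates at which $\xi(r)>0$. Let $D_{\reg}$ be the regularized von Neumann discord and $E_C$ the entanglement cost of $\rho_{BR}$. By \cite{KW04,HHT01},
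\begin{equation}\label{eq:kw}
D_{\reg}=E_C+H(A)-H(AB).
\end{equation}
We use the recent exponential strong converse for the entanglement cost \cite[Theorem~8]{Cor26} (see also \cite{All26}). It states that for $0\leq r<E_C$ there is $c>0$ such that, for all large $n$, every state $\zeta$ of Schmidt number at most $e^{nr}$ has $F(\rho_{BR}^{\otimes n},\zeta)\leq e^{-cn}$. Only the next proposition depends on this result.

\begin{proposition}\label{prop:limit}
We have $\lim_{\alpha\uparrow1}D^\alpha_{\reg}=D_{\reg}$. Hence $\xi(r)>0$ if and only if $r<D_{\reg}$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:order}, the limit exists and is at most $D_{\reg}$. Fix $\eta>0$ and write $\sigma=\rho_{AB}^{\otimes n}$. Let $\Pi$ project onto the eigenvalues of $\rho_A^{\otimes n}$ that are at most $e^{-n(H(A)-\eta)}$. Let $\Pi'$ project onto the eigenvalues of $\sigma$ that are at least $e^{-n(H(AB)+\eta)}$. Each projection fails with probability at most $e^{-cn}$, for some $c>0$ independent of $\alpha$. Decompose
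\begin{equation}
\sigma^{\alpha/2}=\sigma^{\alpha/2}\Pi'\Pi+\sigma^{\alpha/2}(I-\Pi')\Pi+\sigma^{\alpha/2}(I-\Pi)\equiv K_1+K_2+K_3 .
\end{equation}
Let $\{v_j\}$ be any basis of $A^n$. For $i=2,3$, inequality (J) gives $\sum_j\Vert K_i\ket{v_j}\Vert_{2p}^{2p}\leq\Vert K_i\Vert_{2p}^{2p}\leq e^{-cn}$.

For $K_1$, write $\bra{v_j}\Pi\sigma\Pi\ket{v_j}=q_j\sigma_j$ with states $\sigma_j$ of $B^n$. Then $q_j\leq e^{-n(H(A)-\eta)}$ and $\sigma^\alpha\Pi'\leq e^{un(H(AB)+\eta)}\sigma$, so
\begin{equation}
\sum_j\Vert K_1\ket{v_j}\Vert_{2p}^{2p}\leq e^{sn(H(AB)-H(A)+2\eta)}\sum_jq_j\Tr\{\sigma_j^{1+s}\}.
\end{equation}
Put $r=E_C-\eta$. Let $w_j$ be the sum of the eigenvalues of $\sigma_j$ that exceed $e^{-nr}$, and let $w=\sum_jq_jw_j$. The last sum in the display is at most $e^{-snr}+w$.

Suppose $w>0$, so that $r>0$. Applying $\bra{v_j}\Pi$ to the purification gives pure states $\psi_j$ of $B^nR^n$ with marginals $\sigma_j$ and with $\sum_jq_j\psi_j\leq\rho_{BR}^{\otimes n}$. Truncate $\psi_j$ to the Schmidt coefficients counted in $w_j$, and normalize it to obtain $\psi'_j$. The state $\zeta=\sum_j(q_jw_j/w)\psi_j'$ has Schmidt number at most $e^{nr}$. Superadditivity of the root fidelity gives
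\begin{equation}
\sqrt{F(\rho_{BR}^{\otimes n},\zeta)}\geq\sum_j\frac{q_jw_j}{\sqrt w}=\sqrt w .
\end{equation}
So $w\leq e^{-cn}$ for large $n$, after decreasing $c$ if necessary.

Take $s$ so small that $s\max\{E_C,D_{\reg}\}\leq c$. Combining the three estimates with \eqref{eq:G} and \eqref{eq:kw}, we find for large $n$ that
\begin{equation}
e^{-sG^\alpha(\rho^{\otimes n})}\leq4\cdot3^{2p}\,e^{-sn(D_{\reg}-3\eta)}.
\end{equation}
By Corollary~\ref{cor:reg}, $D^\alpha_{\reg}\geq D_{\reg}-3\eta$.
\end{proof}

\section{Discussion}

For orders below one, the R\'enyi discord of \cite{SBW15} agrees with the R\'enyi relative entropy to the classical-quantum states up to a logarithmic term, and its regularization determines error exponents. Near order two it behaves differently. Table~\ref{tab} collects these facts.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Property of $D^\alpha$ & $\alpha\in(0,1)$ & $\alpha$ near $2$\\
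\hline\hline
At least $D^\beta$ for all $\beta<\alpha$ & yes & no\\
\hline
Within a logarithmic term of $G^\alpha$ & yes & no\\
\hline
Same regularization as $G^\alpha$ & yes & no\\
\hline
Additive & no, at $\alpha=1/2$ & ?\\
\hline
Single-letter regularization & if $\rho^\alpha$ is separable & ?\\
\hline
\end{tabular}
\caption{Properties of the R\'enyi quantum discord. A question mark denotes a case that is not settled here.}
\label{tab}
\end{table}

Several questions remain. The constant in Theorem~\ref{thm:main} makes it informative only for large discord, and the constant obtained from our proof diverges as $\alpha\to1$. The best coefficient of the logarithm in \eqref{eq:main2} lies between $1$ and $1/(1-\alpha)$, and we do not know whether \eqref{eq:main1} needs a logarithm at all. We also do not know whether the regularizations of $D^\alpha$ and $G^\alpha$ agree on some interval above one. Finally, it would be interesting to find further states on which $\widehat D^\alpha$ is additive, since the exponents of Theorem~\ref{thm:exp} would then have single-letter formulas for them as well.

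\appendix

\section{Auxiliary lemmas}\label{app}

\subsection{Suppression of distant bands}

The first claim below is a case of Beigi's contraction theorem \cite{Bei13}. The second says that $T_{\omega,\varphi}$ hardly sees coherence between very different eigenvalues of $\omega$. It is the reason that the number of eigenvalues does not enter \eqref{eq:main1}.

\begin{lemma}\label{lem:band}
Let $\alpha\in(0,1)$ and $T=T_{\omega,\varphi}$, and define the bands by \eqref{eq:band}. For every operator $Z_{AB}$ and every $j\in\mathbb Z$,
\begin{equation}
\Vert T(Z)\Vert_p\leq\Vert Z\Vert_p,\qquad\Vert T(Z^{(j)})\Vert_p\leq e^{-\kappa(|j|-1)/2}\Vert Z^{(j)}\Vert_p,\qquad\Vert Z^{(j)}\Vert_p\leq\Vert Z\Vert_p .
\end{equation}
\end{lemma}

\begin{proof}
With $U_\theta=\sum_ke^{ik\theta}P_k$, the band $Z^{(j)}$ is the average of $e^{-ij\theta}U_\theta ZU_\theta^\dag$ over $\theta\in[0,2\pi]$. This proves the third claim, for every Schatten norm.

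Consider the entire family of maps
\begin{equation}
T_z(Z)\equiv\bigoplus_xq_x^{-z}\bra{\varphi_x}\omega^{z/2}Z\omega^{z/2}\ket{\varphi_x},
\end{equation}
so that $T=T_u$. Up to a phase in each block, $T_{u+it}(Z)$ equals $T_u(\omega^{it/2}Z\omega^{it/2})$. The multiplication by $\omega^{it/2}$ preserves bands and does not increase norms, so it suffices to estimate $T_z$ for real $z$.

The map $T_0$ is completely positive and trace non-increasing, so it contracts the $1$-norm. Each block of $T_1$ is a compression by the unit vector $q_x^{-1/2}\omega^{1/2}\ket{\varphi_x}$, so $T_1$ contracts the $\infty$-norm. The first claim follows from (S).

Now let $j\geq1$ and $Z=Z^{(j)}$, and put $Z'=\omega^{-1/4}Z\omega^{1/4}$. Then
\begin{equation}
\Vert T_{1/2}(Z)\Vert_2^2=\sum_x\left\Vert q_x^{-1/2}\bra{\varphi_x}\omega^{1/2}Z'\ket{\varphi_x}\right\Vert_2^2\leq\sum_x\Vert Z'\ket{\varphi_x}\Vert_2^2\leq\Vert Z'\Vert_2^2\leq e^{-(j-1)/2}\Vert Z\Vert_2^2 .
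\end{equation}
The first inequality uses the same unit vectors, and the second uses that $\varphi$ is a POVM. The third holds entry by entry in an eigenbasis of $\omega$.

So the family $Z\mapsto T_z(Z^{(j)})$ has norm at most one on the lines $\operatorname{Re}z=0$ and $\operatorname{Re}z=1$, and at most $e^{-(j-1)/4}$ on the line $\operatorname{Re}z=1/2$. Apply (S) on whichever half of $[0,1]$ contains $u$. The middle line receives weight $2\kappa$, which gives the second claim for $j\geq1$. Negative $j$ follows by taking adjoints, and $j=0$ follows from the first claim.
\end{proof}

\subsection{Replacing a measurement by a basis}

\begin{lemma}\label{lem:round}
Let $\alpha\in(0,1)$. Suppose that finitely many unit vectors $w_i$ and weights $\mu_i\geq0$ satisfy $\sum_i\mu_i\proj{w_i}\leq I_A$. Then
\begin{equation}
\sum_i\mu_i\,h(w_i)^p\leq2\cdot4^p\max_{\{v_j\}}\sum_jh(v_j)^p,
\end{equation}
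where the maximum is over orthonormal bases of $A$.
\end{lemma}

\begin{proof}
Let $d=\dim A$ and let $N$ be a positive integer. Form a list with $\lfloor N\mu_i\rfloor$ copies of each $w_i$. It has at most $Nd$ entries, because $\sum_i\mu_i\leq d$.

Divide the listed vectors by $\sqrt N$, and complete them to a decomposition of the identity with further vectors of squared norm at most $1/N$. By (M) with $\delta=1/N$, the list splits into $N$ classes, each satisfying $\sum_{w\in\text{class}}\proj w\leq4I$. Cut each class into as few groups of at most $d$ vectors as possible. This produces at most $N+Nd/d=2N$ groups. Hence some group $w'_1,\ldots,w'_m$, with $m\leq d$, satisfies
\begin{equation}\label{eq:group}
\sum_{j=1}^mh(w'_j)^p\geq\frac1{2N}\sum_i\lfloor N\mu_i\rfloor\,h(w_i)^p .
\end{equation}

Fix an orthonormal basis $\{\ket j\}$ of $A$. The operator $V=\frac12\sum_{j\leq m}\ket{w'_j}\bra j$ is a contraction. The function
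\begin{equation}
V\mapsto\sum_{j=1}^dh(V\ket j)^p=\sum_{j=1}^d\left\Vert\rho_{AB}^{\alpha/2}V\ket j\right\Vert_{2p}^{2p}
\end{equation}
is convex, and every contraction is a convex combination of unitaries. So the columns $v_j$ of some unitary satisfy $\sum_jh(v_j)^p\geq4^{-p}\sum_{j\leq m}h(w'_j)^p$. Combine this with \eqref{eq:group} and let $N\to\infty$.
\end{proof}

\subsection{A minimax identity on the half-line}

\begin{lemma}\label{lem:minimax}
Let $\mathcal F$ be a set of continuous concave functions $\phi:[0,\infty)\to\mathbb R$ with $\phi(0)=0$, closed under convex combinations with rational weights. Suppose that some $\phi_0\in\mathcal F$ takes a negative value, and put $\xi=\sup_s\inf_{\phi\in\mathcal F}\phi(s)$. Then for every $\eta>0$ there is $\phi\in\mathcal F$ that takes a negative value and satisfies $\sup_s\phi(s)\leq\xi+\eta$.
\end{lemma}

\begin{proof}
By concavity, $\phi_0(s)\leq C-\gamma s$ for some $C,\gamma>0$. In particular, $0\leq\xi<\infty$. Fix a rational $\theta\in(0,1)$, and put $\delta=\theta\gamma$ and $S=(\xi+\delta)/\delta$.

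The minimax theorem on the compact interval $[0,S]$ gives a finite convex combination of members of $\mathcal F$ that is strictly below $\xi+\delta$ there. Approximating its weights by rational numbers, we obtain $\phi_1\in\mathcal F$ with the same property. For $s\geq S$, concavity gives $\phi_1(s)\leq s\phi_1(S)/S\leq\delta s$. Thus $\phi_1(s)\leq\xi+\delta+\delta s$ for all $s\geq0$, and
\begin{equation}
(1-\theta)\phi_1(s)+\theta\phi_0(s)\leq\xi+\theta(\gamma+C)-\theta^2\gamma s .
\end{equation}
For small $\theta$, the function on the left has both required properties.
\end{proof}

\end{document}
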